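\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Gs}{\mathcal{G}^*_N}
\newcommand{\fivenodes}{%
\node[draw,circle,inner sep=2pt] (s) at (0,3.3) {$s$};
\node (k) at (0,2.35) {$k$};
\node (i) at (-0.8,0.75) {$i$};
\node (j) at (0.8,0.75) {$j$};
\node[draw,circle,inner sep=2pt] (t) at (0,0) {$t$};
\draw[->] (i)--(t); \draw[->] (j)--(t);}

\begin{document}

\title{Coordinated Multi-Neighborhood Learning: A Counterexample and a Short Proof of a Corrected Theorem}
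\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local causal discovery estimates a directed acyclic graph (DAG) only near a few target nodes. The Coordinated Multi-Neighborhood Learning (CML) algorithm of Smith and Zhou treats several targets at once, and their main theorem states that it recovers the equivalence class of a certain ancestral graph over the target neighborhoods. We show that this theorem is false, so it has no proof at its stated strength. Two Markov equivalent DAGs on six nodes satisfy its hypotheses and require different outputs, which rules out every other algorithm as well. The accompanying consistency theorems fail on the same example. We then replace the graphical assumption and give a short proof of the original conclusion for the unchanged algorithm. We also prove a partial converse, a high-dimensional consistency theorem for Gaussian data, and the correctness of a variant of CML that needs only faithfulness.
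\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} causal questions concern a handful of variables in a large directed acyclic graph (DAG). Estimating the whole graph is then wasteful, and it is natural to learn only the neighborhoods of the variables of interest. A neighborhood examined alone, however, may contain too few $v$-structures to orient its edges. Smith and Zhou~\cite{SZ} address this with the Coordinated Multi-Neighborhood Learning (CML) algorithm, which links the neighborhoods by edges that summarize paths through the remaining nodes and propagates orientations along these edges.

Their main result \cite[Thm.~2]{SZ} asserts that CML, given a conditional independence (CI) oracle, returns the partial ancestral graph (PAG) of a ground-truth graph $\Gs$. Their consistency results \cite[Thm.~3, Cor.~4, Thm.~5]{SZ} are sample versions of this assertion. All four statements are false as written. The reason is that a single node outside the neighborhoods can play two roles. CML may marginalize it to create an edge between neighborhoods, and then condition on it to delete an edge within a neighborhood. The orientation rules combine the two facts as though they described the same set of variables.

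\subsection{Relevant Work}

\noindent The algorithm, the ground-truth graph and the argument for skeleton recovery are due to Smith and Zhou~\cite{SZ}. Like them, we build on the ancestral graphs of Richardson and Spirtes~\cite{RS} and on Zhang's completeness theorem~\cite{Zhang} for the Fast Causal Inference (FCI) algorithm~\cite{SGS}. We also use their observation that separating sets enter only two of the FCI rules. No lemma or theorem of~\cite{SZ} is assumed.

The closest precedent for the failure described here is in Colombo et al.~\cite{RFCI}. An edge in their RFCI algorithm carries less information than an edge in FCI, and RFCI therefore runs additional tests before orienting an unshielded triple or a discriminating path. Li et al.~\cite{Li19} study separating sets that disagree with the final graph in finite samples. Examples on which other local or divide-and-conquer methods fall short appear in~\cite{Schubert,Li26}. We know of no earlier counterexample to, or corrected proof of, the theorems of~\cite{SZ}.

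Lemma~\ref{lm:query} below is a standard property of discriminating paths~\cite{ARS}, and the fact about minimal separators used in Proposition~\ref{pr:sharp} is from~\cite{TPP}. We include proofs of both. The passage from the oracle to Gaussian data follows Kalisch and B\"uhlmann~\cite{KB}.

\subsection{Contribution}

\noindent Our results are the following.
\begin{itemize}
\item Under the hypotheses of~\cite{SZ}, the PAG of $\Gs$ is not determined by the distribution, and CML can report a child of a target as a parent (Theorem~\ref{thm:false}). Either the hypotheses or the ground truth must change.
\item With a different graphical assumption, the original conclusion holds for the original algorithm (Theorems~\ref{thm:main} and~\ref{thm:hd}). The proof never lifts a path of $\Gs$ to a longer path of the DAG, and never verifies an $m$-separation in $\Gs$. It checks only the paths that the rules consult.
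\item With a different ground truth, a variant of CML is correct under faithfulness alone (Proposition~\ref{pr:variant}).
\end{itemize}

Section~\ref{sec:prelims} collects the background. Section~\ref{sec:cml} describes the algorithm and states the results, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelims}

\noindent Let $\calG$ be a DAG on a finite set $V$ indexing random variables $X_v$. We write $pa_\calG(v)$ for the parents of $v$ and $an_\calG(v)$ for its ancestors, including $v$. A distribution $P$ is \emph{faithful} to $\calG$ if its CI relations are exactly the $d$-separations of $\calG$. The Markov blanket $N_v^1$ consists of the parents of $v$, its children, and the other parents of its children. The \emph{neighborhood} of $v$ is $NB_v=N_v^1\cup\{v\}$. We use two standard facts~\cite{SGS,VP}.

\begin{itemize}
\item[(F1)] If $i,j$ are non-adjacent and $j\notin an_\calG(i)$, then $pa_\calG(j)$ $d$-separates $i$ and $j$. By acyclicity, this applies to every non-adjacent pair in at least one order.
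\item[(F2)] DAGs with the same skeleton and $v$-structures have the same $d$-separations. Almost every choice of parameters in the Gaussian linear structural equation model (SEM) of a DAG gives a faithful distribution.
\end{itemize}

\subsection{Ancestral Graphs}

\noindent We consider graphs with edges $\to$ and $\leftrightarrow$, at most one for each pair of nodes. Such a graph is \emph{ancestral} if no edge has an arrowhead at an ancestor of its other endpoint. An intermediate node of a path is a \emph{collider} if both of its edges on the path point into it. A set $S$ \emph{blocks} a path if it contains a non-collider of the path, or if some collider is not an ancestor of any node of $S$. A set $S$ containing neither $i$ nor $j$ \emph{$m$-separates} them if it blocks all paths between them. For a DAG this is $d$-separation.

A path is \emph{inducing relative to $L$} if its intermediate nodes outside $L$ are colliders and all its colliders are ancestors of an endpoint.\footnote{The wording in~\cite{SZ} places no condition on colliders in $L$. No node of $L$ has two parents in our counterexamples, so they apply under either wording.} When $L=\emptyset$ we just say \emph{inducing}. A \emph{maximal ancestral graph} (MAG) is an ancestral graph in which every inducing path has adjacent endpoints. Every DAG is a MAG.

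For $O\subseteq V$, let $\calM(O)$ be the graph on $O$ in which $i$ and $j$ are adjacent when $\calG$ has an inducing path between them relative to $V\setminus O$. The mark at $i$ is a tail if $i\in an_\calG(j)$ and an arrowhead otherwise. In particular, every edge of $\calG$ between nodes of $O$ is an edge of $\calM(O)$. Richardson and Spirtes \cite[Sec.~4]{RS} prove the following.

\begin{itemize}
\item[(F3)] $\calM(O)$ is a MAG, and its $m$-separations are the $d$-separations of $\calG$ that involve only nodes of $O$. Two nodes are non-adjacent in $\calM(O)$ if and only if a subset of $O$ separates them.
\end{itemize}

MAGs with the same $m$-separations are \emph{Markov equivalent}. The PAG $[\calH]$ of a MAG $\calH$ has the skeleton of $\calH$, retains the marks shared by all MAGs equivalent to $\calH$, and has circles in place of the other marks.

\subsection{FCI Algorithm}

\noindent Call $\langle i,q_1,\ldots,q_r,k,j\rangle$, with $r\ge0$, a \emph{query path for $k$} if $i$ and $j$ are non-adjacent and every $q_a$ is both a collider on the path and a parent of $j$. This is an unshielded triple when $r=0$ and a discriminating path when $r\geq1$.

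The FCI rules start from a skeleton with circle marks and a set $S_{ij}=S_{ji}$ for each non-adjacent pair. Rule $\calR_0$ places two arrowheads at $k$ on each unshielded triple $\langle i,k,j\rangle$ with $k\notin S_{ij}$. Rules $\calR_1$--$\calR_4$ and $\calR_8$--$\calR_{10}$ are then applied exhaustively. For example, if an unshielded triple $\langle i,k,j\rangle$ has an arrowhead at $k$ on its first edge and a circle at $k$ on its second, $\calR_1$ orients $k\to j$.

No rule removes an arrowhead. The sets $S_{ij}$ are read only by $\calR_0$ and $\calR_4$, which ask whether $k\in S_{ij}$ when the current marks display a query path for $k$ between $i$ and $j$. Zhang's theorem~\cite{Zhang}, in the case without selection variables, is as follows.

\begin{itemize}
\item[(F4)] Given the skeleton of a MAG $\calH$ and any $m$-separating sets in $\calH$ for its non-adjacent pairs, the rules write only marks of $\calH$ and terminate with $[\calH]$.
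\end{itemize}

\begin{lemma}\label{lm:query}
In an ancestral graph, let $\pi$ be a query path for $k$ whose endpoints are $m$-separated by $S$. Then $k\in S$ if and only if $k$ is a non-collider on $\pi$.
\end{lemma}

\section{CML Algorithm}\label{sec:cml}

\noindent Fix a target set $T\subseteq V$, and put $N=\bigcup_{t\in T}NB_t$ and $L=V\setminus N$. A pair of nodes is \emph{internal} if it is contained in $NB_t$ for some $t\in T$.

\subsection{Algorithm Details}

\noindent Algorithm~\ref{alg:cml} restates CML. The blankets $N_v^1$, $v\in N$, are part of its input. We omit the last step in~\cite{SZ}, a relabeling of marks, because the theorems there concern the graph obtained before it. An \emph{oracle run} uses the true blankets and the true CI relations, and may store any separating set that the searches allow.

\begin{algorithm}
\caption{CML \cite{SZ}}\label{alg:cml}
\begin{algorithmic}[1]
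\State Form the complete graph on $N$.
\State \emph{First phase.} For each pair $i,j$, look for $S\subseteq N\setminus\{i,j\}$ making $X_i$ and $X_j$ independent given $X_S$. If there is one, delete the edge and store it as $S_{ij}$.
\State \emph{Second phase.} Do the same for each internal pair that is still adjacent, now with $S\subseteq N_i^1\setminus\{j\}$ or $S\subseteq N_j^1\setminus\{i\}$.
\State Apply the FCI rules to the resulting skeleton and the sets $S_{ij}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\noindent Call an internal pair \emph{pruned} if it is adjacent in $\calM(N)$ but not in $\calG$. The ground truth $\Gs$ of~\cite{SZ} agrees with $\calG$ on internal pairs and with $\calM(N)$ on all other pairs of $N$. Equivalently,
\begin{equation}\label{eq:truth}
\Gs=\calM(N)\text{ without the edges of pruned pairs.}
\end{equation}
An edge of $\Gs$ is \emph{virtual} if it is not an edge of $\calG$. Virtual edges occur only between neighborhoods.

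\begin{assumption}[Smith and Zhou]\label{asp:old}
For each $t\in T$, every inducing path of $\calG$ relative to $L$ with both endpoints in $NB_t$ avoids $N\setminus NB_t$.
\end{assumption}

The assertion of \cite[Thm.~2]{SZ} is that, under faithfulness and Assumption~\ref{asp:old}, an oracle run returns $[\Gs]$. To test it, take $T=\{s,t\}$ and two DAGs that share the edges
\[
z\to i\to t,\qquad z\to j\to t,
\]
and have the further edges
\[
\calG_1:\ s\to k\to z,\qquad\quad \calG_2:\ s\leftarrow k\leftarrow z.
\]
Fig.~\ref{fig:counter} shows them with their ground truths $\calG_1^*$ and $\calG_2^*$.

\begin{figure}[!t]
\centering
\resizebox{\columnwidth}{!}{%
\begin{tikzpicture}[>=stealth,thick]
\begin{scope}
\fivenodes \node (z) at (0,1.45) {$z$};
\draw[->] (s)--(k); \draw[->] (k)--(z);
\draw[->] (z)--(i); \draw[->] (z)--(j);
\node at (0,-0.7) {$\calG_1$};
\end{scope}
\begin{scope}[xshift=2.5cm]
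\fivenodes \draw[->] (s)--(k);
\draw[->,red] (k)--(i); \draw[->,red] (k)--(j);
\node at (0,-0.7) {$\calG_1^*$};
\end{scope}
\begin{scope}[xshift=5cm]
\fivenodes \node (z) at (0,1.45) {$z$};
\draw[->] (k)--(s); \draw[->] (z)--(k);
\draw[->] (z)--(i); \draw[->] (z)--(j);
\node at (0,-0.7) {$\calG_2$};
\end{scope}
\begin{scope}[xshift=7.5cm]
\fivenodes \draw[->] (k)--(s);
\draw[<->,red] (k)--(i); \draw[<->,red] (k)--(j);
\node at (0,-0.7) {$\calG_2^*$};
\end{scope}
\end{tikzpicture}}
\caption{Equivalent DAGs with inequivalent ground truths. Targets are circled and virtual edges are red. In both cases $L=\{z\}$ and the only pruned pair is $\{i,j\}$.}
\label{fig:counter}
\end{figure}

\begin{theorem}\label{thm:false}
Both $\calG_1$ and $\calG_2$ satisfy Assumption~\ref{asp:old}, and both ground truths are MAGs. There is a Gaussian distribution $P$, faithful to both DAGs, for which the following hold.
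\begin{itemize}
\item[(a)] $[\calG_1^*]\ne[\calG_2^*]$. Thus no procedure with input $P$ and $T$ returns $[\Gs]$ for both DAGs.
\item[(b)] No oracle run of CML returns $[\calG_1^*]$. Every oracle run outputs $k\to s$, reversing an edge of $\calG_1$.
\item[(c)] Let $\widehat G_n$ be the output of CML on $n$ independent observations from $P$, using Fisher's $z$-test at any level $\alpha_n$ and any bound on the size of separating sets. If the blankets are correct with probability tending to one, then $\Pr(\widehat G_n=[\calG_1^*])\to0$.
\end{itemize}
\end{theorem}

The proof in~\cite{SZ} breaks at the claim that $S_{ij}\cap N$ separates a pruned pair in $\Gs$. Here $S_{ij}=\{z\}$, so $S_{ij}\cap N$ is empty and does not block $i\leftarrow k\to j$.

\begin{remark}\label{rmk:mag}
Assumption~\ref{asp:old} also does not make $\Gs$ maximal, contrary to \cite[Lem.~1]{SZ}. Let $z$ be a parent of $a,b,c,d$, add the edges $b\to d$, $c\to a$, $a\to t\leftarrow d$, $b\to u$ and $c\to v$, and take $T=\{t,u,v\}$. The neighborhoods are $\{a,d,t\}$, $\{b,u\}$ and $\{c,v\}$. Assumption~\ref{asp:old} holds for the first because $b,c,u,v$ have one parent each and cannot be colliders. It holds for the others because $u$ and $v$ are leaves. Yet $a\leftrightarrow b\leftrightarrow c\leftrightarrow d$ is an inducing path of $\Gs$ with non-adjacent endpoints.
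\end{remark}

Both failures occur at pruned pairs. We replace Assumption~\ref{asp:old} by a condition on these pairs alone.

\begin{assumption}\label{asp:new}
Every pruned pair $\{i,j\}$ satisfies the following in $\Gs$.
\begin{itemize}
\item[(i)] No inducing path joins $i$ and $j$.
\item[(ii)] If a query path for $k$ joins $i$ and $j$ and contains a virtual edge, then $k$ is a collider on it and $k\notin N_i^1\cup N_j^1$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $P$ be faithful to $\calG$. Every oracle run of CML recovers the skeleton of $\Gs$. If Assumption~\ref{asp:new} holds, then $\Gs$ is a MAG and every oracle run returns $[\Gs]$.
\end{theorem}

Assumption~\ref{asp:new} holds when there is no pruned pair. It also holds when there is no virtual edge, and hence for a single target. It admits $\calG_2$ and excludes $\calG_1$, so it cannot be verified from $P$ in general.

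The running example of \cite[Fig.~1]{SZ} satisfies it as well. There $\Gs$ is a DAG, the only pruned pair is $\{1,2\}$, and the query paths joining this pair are $1\to3\leftarrow2$ and $1\to9\leftarrow2$. The first has no virtual edge, and on the second $9\notin N_1^1\cup N_2^1$. (The edge $1\to9$ is not drawn in that figure. It arises from the inducing path $1\leftarrow13\to2\leftarrow12\to9$.)

Part (i) is necessary for $\Gs$ to be a MAG. Part (ii) is not necessary in every case. The next result shows one way to relax it, and a general situation in which it cannot be relaxed.

\begin{proposition}\label{pr:sharp}
Let $P$ be faithful to $\calG$, and consider oracle runs whose second phase stores inclusion-minimal separating sets, as a search by increasing size does.
\begin{itemize}
\item[(a)] Theorem~\ref{thm:main} remains true for these runs if unshielded colliders are exempted from Assumption~\ref{asp:new}(ii).
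\item[(b)] Let $\{i,j\}$ be a pruned pair, neither node being an ancestor of the other in $\calG$. If $\Gs$ has a non-collider triple $\langle i,k,j\rangle$ containing a virtual edge, then some such run outputs an arrowhead where $\Gs$ has a tail.
\end{itemize}
\end{proposition}

The other way to respond to Theorem~\ref{thm:false} is to change the ground truth. It suffices to retain the nodes that were used for pruning. All of them belong to $W=\bigcup_{v\in N}NB_v$, the set of variables that CML already consults.

\begin{proposition}\label{pr:variant}
Let $P$ be faithful to $\calG$. After the second phase of an oracle run, let $O\subseteq W$ be the union of $N$ and all the sets $S_{ij}$. Restart Algorithm~\ref{alg:cml} with $O$ in place of $N$, skipping the second phase. The output is $[\calM(O)]$, and $\calM(O)$ and $\calG$ have the same induced subgraph on $NB_t$ for every $t\in T$.
\end{proposition}

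\subsection{Consistency for the Gaussian Case}

\noindent For a fixed DAG there are finitely many possible CI tests. If these tests and the blanket estimates are consistent, the sample run is an oracle run with probability tending to one. Theorem~\ref{thm:main} therefore gives $\Pr(\widehat G_n=[\Gs])\to1$ under faithfulness and Assumption~\ref{asp:new}.

Now let $\calG$, $T$ and $P$ depend on the sample size $n$. Let $\widehat G_n$ be the output of CML using Fisher's $z$-test at level $\alpha_n$, with both searches limited to sets of size at most $m_n$. Write $\rho_{ij\mid S}$ for a partial correlation.

\begin{assumption}\label{asp:hd}
There are constants $a\ge0$, $0<2d<b<1$, $\kappa>0$ and $\rho_0<1$ for which the following hold.
\begin{itemize}
\item[(A1)] $P$ is given by a Gaussian linear SEM and is faithful to $\calG$.
\item[(A2)] $|W|=O(n^a)$.
\item[(A3)] $m_n=O(n^{1-b})$, each node of $N$ has at most $m_n$ parents in $\calG$, and each non-adjacent pair of $\calM(N)$ has an $m$-separating set in $\calM(N)$ of size at most $m_n$.
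\item[(A4)] For distinct $i,j\in N$ and $S\subseteq W\setminus\{i,j\}$ with $|S|\le m_n$, either $\rho_{ij\mid S}=0$ or $\kappa n^{-d}\le|\rho_{ij\mid S}|\le\rho_0$.
\item[(A5)] With probability at least $1-\varepsilon_n$, all the blankets $N_v^1$, $v\in N$, are estimated correctly.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:hd}
Under Assumptions~\ref{asp:new} and~\ref{asp:hd}, there are $\alpha_n\to0$ and $C>0$ such that
\[
\Pr\big(\widehat G_n\neq[\Gs]\big)\le \varepsilon_n+O\big(\exp(-Cn^{1-2d})\big).
\]
\end{theorem}

When $\varepsilon_n=O(|N|\exp(-C'n^{1-\delta}))$ with $C'>0$ and $0<\delta<1$, this is the rate stated in \cite[Thm.~5]{SZ}. Assumption~\ref{asp:hd} is adapted from the conditions given there, with two substantive changes. Separating sets are measured in $\calM(N)$ instead of $\Gs$, since $\calM(N)$ is what the first phase learns. Also, (A5) refers to the individual blankets instead of their union.

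The conditions of \cite[Thm.~5]{SZ} all hold for the constant sequence $(\calG_1,P)$ when the true blankets are supplied. Thus Theorem~\ref{thm:false}(c) refutes that theorem, along with \cite[Thm.~3, Cor.~4]{SZ}.

\section{Conclusion}\label{sec:conclusion}

\noindent With an oracle, CML always finds the intended skeleton. Its orientations can be wrong when a separating set from the second phase is consulted along a virtual edge, and under the original assumption the intended PAG is not identifiable. Once those paths are controlled, correctness reduces to one elementary lemma, applied either in the marginal MAG or in the DAG. When Assumption~\ref{asp:new} is in doubt, Proposition~\ref{pr:variant} gives a guarantee at the price of a larger node set. We have not found an exact graphical characterization of the cases in which CML succeeds, and our results do not address its reported empirical performance.

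\appendix[Proofs of Theoretical Results]

\begin{proof}[Proof of Lemma~\ref{lm:query}]
Write $\pi=\langle i,q_1,\ldots,q_r,k,j\rangle$. If $q_1,\ldots,q_{a-1}\in S$, the path $\langle i,q_1,\ldots,q_a,j\rangle$ can be blocked only at its non-collider $q_a$, so $q_a\in S$. By induction all the $q_a$ lie in $S$, and $\pi$ must be blocked at $k$. Hence $k\in S$ if $k$ is a non-collider, and $k\notin S$ if it is a collider.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
In both DAGs, $NB_s=\{s,k\}$, $NB_t=\{i,j,t\}$ and $L=\{z\}$. Deleting the edge between $k$ and $z$ disconnects the two neighborhoods. So no path with both endpoints in one neighborhood visits the other, and Assumption~\ref{asp:old} holds.

The only possible collider is $t$, which has no children. An inducing path relative to $L$ can therefore have no intermediate node other than $z$. The paths through $z$ join the pairs $\{k,i\}$, $\{k,j\}$ and $\{i,j\}$, and the last of these is pruned. This gives the graphs of Fig.~\ref{fig:counter}. The graph $\calG_1^*$ is a DAG. The graph $\calG_2^*$ is ancestral, and its only colliders occur in $i\leftrightarrow k\leftrightarrow j$ and $i\to t\leftarrow j$. Neither $k$ nor $t$ is an ancestor of $i$ or $j$ there, so it is a MAG. The two DAGs have the same skeleton and the single $v$-structure $i\to t\leftarrow j$. By (F2), almost every Gaussian linear SEM on $\calG_1$ is faithful to both. Any such $P$ serves for (a) and (b).

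(a) The empty set $m$-separates $i$ and $j$ in $\calG_2^*$. By Lemma~\ref{lm:query}, every MAG equivalent to $\calG_2^*$ has a collider on $\langle i,k,j\rangle$, so $[\calG_2^*]$ has both arrowheads at $k$. The PAG $[\calG_1^*]$ has neither, because $\calG_1^*$ has tails there.

(b) The first phase deletes none of the pairs among $i,j,k$. Since
\[
N_i^1\setminus\{j\}=N_j^1\setminus\{i\}=\{z,t\},
\]
the second phase deletes the edge between $i$ and $j$ with $S_{ij}=\{z\}$. Rule $\calR_0$ then makes $\langle i,k,j\rangle$ a collider, so the output is not $[\calG_1^*]$. The sets $S_{si},S_{sj}\subseteq N$ must contain $k$, so $\calR_0$ leaves a circle at $k$ on the edge to $s$. No later rule can put an arrowhead there, as $s$ has no other neighbor. Hence $\calR_1$ orients $k\to s$.

(c) We choose $P$ so that, in addition,
\begin{equation}\label{eq:weak}
|\rho_{sk\mid\emptyset}|<\min_{S\subseteq\{s,k,t\}}|\rho_{ij\mid S}|.
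\end{equation}
To see that this is possible, set the coefficient of $s\to k$ to zero and take the other parameters generic. The left side is then zero. The right side is positive by (F2), since no such $S$ blocks $i\leftarrow z\to j$. Thus \eqref{eq:weak} holds on a nonempty open set of parameters, which contains a faithful choice.

With probability tending to one, the blankets are correct and the absolute test statistics satisfy the same inequality as \eqref{eq:weak}. Consider this event, which does not depend on $\alpha_n$. If the first phase deletes the edge between $i$ and $j$, it also deletes the edge between $s$ and $k$, and the skeleton is wrong. So a correct skeleton requires that $i$ and $j$ be separated in the second phase. Then $S_{ij}\subseteq\{z,t\}$, and $\calR_0$ makes the error found in (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\calM=\calM(N)$. By (F3), the first phase leaves the skeleton of $\calM$. By (F1) and faithfulness, the second phase deletes exactly the pruned pairs. By \eqref{eq:truth}, the result is the skeleton of $\Gs$.

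Now let Assumption~\ref{asp:new} hold. As a subgraph of $\calM$, the graph $\Gs$ is ancestral. An inducing path of $\Gs$ is inducing in $\calM$, so its endpoints are adjacent in $\calM$. They are not pruned, by (i), so they are adjacent in $\Gs$. Thus $\Gs$ is a MAG.

We claim that every query path $\pi=\langle i,q_1,\ldots,q_r,k,j\rangle$ of $\Gs$ satisfies
\begin{equation}\label{eq:answer}
k\in S_{ij}\iff k\text{ is a non-collider on }\pi.
\end{equation}
There are three cases.
\begin{enumerate}
\item \emph{The pair $\{i,j\}$ is not pruned.} Then $\pi$ is a query path of $\calM$, and $S_{ij}\subseteq N$ separates $i$ and $j$ in $\calM$. Apply Lemma~\ref{lm:query} in $\calM$.
\item \emph{The pair is pruned and $\pi$ has no virtual edge.} Each $\langle i,q_1,\ldots,q_a,j\rangle$ is a query path for the non-collider $q_a$, so by (ii) the edge $q_a\to j$ is not virtual. Hence $\pi$ is a query path of $\calG$. Apply Lemma~\ref{lm:query} in $\calG$.
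\item \emph{The pair is pruned and $\pi$ has a virtual edge.} Since $S_{ij}\subseteq N_i^1\cup N_j^1$, both sides of \eqref{eq:answer} are false by (ii).
\end{enumerate}

Finally, choose any $m$-separating sets $S^*_{ij}$ in the MAG $\Gs$. They too satisfy \eqref{eq:answer}, by Lemma~\ref{lm:query}. By induction, every orientation step of CML is also a step of the FCI rules with input $\{S^*_{ij}\}$. Indeed, if this is true of the steps so far, then the current marks are marks of $\Gs$ by (F4). Any query path they display is then a query path of $\Gs$, on which the two families of sets give the same answer. The two executions thus have the same available steps at every stage, and by (F4) they end at $[\Gs]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
(a) It suffices to prove \eqref{eq:answer} for an unshielded collider $\langle i,k,j\rangle$ with $\{i,j\}$ pruned, since case 2 above uses (ii) only for non-colliders. Put $A=an_\calG(i)\cup an_\calG(j)$. The arrowheads at $k$ say that $k\notin A$, so we need only show $S_{ij}\subseteq A$.

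Suppose that a path of $\calG$ between $i$ and $j$ is not blocked by $S_{ij}\cap A$. Its colliders lie in $A$. Every node on a path in a DAG is an ancestor of a collider or an endpoint, so the whole path lies in $A$. Then $S_{ij}$ does not block it either, a contradiction. Hence $S_{ij}\cap A$ separates $i$ and $j$, and minimality gives $S_{ij}\subseteq A$.

(b) By symmetry, let the edge between $k$ and $j$ be virtual. Then $k\notin pa_\calG(j)$. By (F1), the second phase may store a minimal separating subset of $pa_\calG(j)$. Rule $\calR_0$ then makes $k$ a collider on $\langle i,k,j\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:variant}]
The output is $[\calM(O)]$ by (F3) and (F4). Every edge of $\calG$ within $NB_t$ is an edge of $\calM(O)$. By the skeleton statement of Theorem~\ref{thm:main}, every pair in $NB_t$ that is non-adjacent in $\calG$ received a separating set $S_{ij}\subseteq O$. It is therefore non-adjacent in $\calM(O)$, by (F3).
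\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hd}]
By (A3) and (F1), whenever either phase admits a separating set, it admits one of size at most $m_n$. So if the blankets and all the tests indexed in (A4) are correct, the run is an oracle run and Theorem~\ref{thm:main} applies. The number of these tests is at most
\[
(|W|+1)^{m_n+2}=\exp\big(O(n^{1-b}\log n)\big).
\]

Put $c_n=\kappa n^{-d}$ and $\alpha_n=2\{1-\Phi(\sqrt n\,c_n/2)\}$, where $\Phi$ is the standard normal distribution function. Then $\alpha_n\to0$, and Fisher's test rejects exactly when
\[
|\hat\rho_{ij\mid S}|>\tanh\left(\frac{c_n}{2}\sqrt{\frac{n}{n-|S|-3}}\right).
\]
For large $n$ this threshold lies in $(c_n/3,\,2c_n/3)$ for all $|S|\le m_n$. By (A4), an error requires $|\hat\rho_{ij\mid S}-\rho_{ij\mid S}|>c_n/3$.

The tail bound of Kalisch and B\"uhlmann~\cite{KB} for Gaussian partial correlations states that, if $|\rho_{ij\mid S}|\le\rho_0$, $|S|\le m_n<n-4$ and $0<\gamma<2$, then
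\[
\Pr\big(|\hat\rho_{ij\mid S}-\rho_{ij\mid S}|>\gamma\big)
\le C_1 n\left(\frac{4-\gamma^2}{4+\gamma^2}\right)^{n-4-m_n},
\]
where $C_1$ depends only on $\rho_0$. The fraction is at most $e^{-\gamma^2/4}$. Taking $\gamma=c_n/3$, each test errs with probability at most $C_1n\exp(-C_2n^{1-2d})$ for some $C_2>0$ and all large $n$. Since $1-b<1-2d$, a union bound over the tests, together with (A5), proves the theorem.
\end{proof}

\end{document}
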